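# Raikov's criterion for the quadratic deviation of orthogonal series density estimates and for statistics of fixed order

Claude

*Autonomous unpublished manuscript*

**Summary.** — We give a necessary and sufficient condition for the quadratic deviation of an orthogonal series density estimate, built from an i.i.d. sample, to be asymptotically gaussian under some centring and norming. The condition is that its jackknife sum be equivalent in probability to a sequence of positive constants. The density, the basis and the number of terms may depend arbitrarily on the sample size. The result comes from an extension of Raikov's theorem, free of moment assumptions, to all statistics of fixed order in independent, individually negligible variables. A limit law of such statistics whose tails are lighter than Poisson tails must be gaussian or degenerate. For uniform samples we determine the exact range of normality in León's three examples.

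## 1. INTRODUCTION

Let $X_1,\dots,X_N$ be independent observations with common density $f$ on a Euclidean space or a manifold. Let $\{\phi_j\}$ be orthonormal in $L^2(\mu)$, where $d\mu=r\,dx$. Čencov's estimate with $n$ terms is

$$\hat f_{n,N}=\sum_{j=1}^n\hat a_j\phi_j,\qquad \hat a_j=\frac1N\sum_{k=1}^N\phi_j(X_k)r(X_k).$$

Its quadratic deviation from a non-random $g\in L^2(\mu)$ is

$$T_N=N\|\hat f_{n,N}-g\|^2=\frac1N\|S\|^2,\qquad S=\sum_{k=1}^NY_k,\qquad Y_k=r(X_k)\sum_{j=1}^n\phi_j(X_k)\phi_j-g .$$

Usually $g$ is $f$, its Fourier sum $f_n$, or a hypothetical density. All these objects may depend on $N$.

León [17], following work of Bickel and Rosenblatt [2] and of Nadaraya, proved that $T_N$ is asymptotically gaussian under two kinds of hypotheses. A moment condition allows the sample to be replaced by gaussian variables, and a spectral condition makes each eigenvalue of the covariance negligible.

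Our purpose is to decide exactly when the conclusion holds. Take an independent copy $(Y_k')$ of $(Y_k)$ and form the jackknife sum of Efron and Stein [8],

$$J(T_N)=\frac1{2N^2}\sum_{k=1}^N\big(\|S\|^2-\|S-Y_k+Y_k'\|^2\big)^2 .$$

We prove (Theorem 3.4):

> *There are constants $c_N$ and $b_N>0$ with $(T_N-c_N)/b_N\Rightarrow N(0,1)$ if and only if there are constants $s_N>0$ with $J(T_N)/s_N^2\to1$ in probability.*

The norming $b_N$ is identified as well. For sums of independent variables this criterion is Raikov's theorem ([11], §28). We establish it for every statistic that is a sum of functions of at most $m$ independent variables, provided $m$ is fixed and no single variable has an appreciable effect (Theorem 3.2). The last proviso is automatic for symmetric statistics of an i.i.d. sample, so all U-statistics of fixed order with kernels depending on $N$ are covered. The proof also shows that, after a truncation, hypotheses of León's two kinds are necessary.

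Sufficient conditions in this area are due to Hall [12], de Jong [6] and Robins et al. [22], among others. For error bounds see [7], [9] and [18]. Chatterjee [5] derives normal approximation from the concentration of a quantity related to $J$. These results assume moments. The converses that we know concern narrower settings: a fixed kernel [10], uniformly integrable fourth powers [6], or polynomials in variables with a fixed law having all moments [13]. The closest is the criterion of Nualart and Ortiz-Latorre [19] in a fixed Wiener chaos, where the squared norm of the Malliavin derivative plays the part of $J$. Our statement on tails extends a classical property of infinitely divisible laws [14].

Section 2 truncates a statistic without raising its order and associates gaussian variables with it. Section 3 proves the criterion. Sections 4 and 5 treat examples and contiguous alternatives. We obtain no rates of convergence.

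## 2. ASSOCIATED RADEMACHER AND GAUSSIAN VARIABLES

In Sections 2 and 3 the variables $X_1,\dots,X_N$ are independent, with arbitrary laws depending on $N$, and $X'$ is an independent copy of $X=(X_i)$. Limits are taken as $N\to\infty$, possibly along a subsequence, and the index $N$ is mostly omitted. Constants $C$ depend only on the fixed integer $m$ unless otherwise stated.

A statistic has *order $m$* if

$$F=\sum_{|A|\le m}h_A(X_i,\ i\in A)$$

for some real measurable functions $h_A$. Let $F^{(i)}$ be its value when $X_i$ is replaced by $X_i'$, and put

$$\Delta_iF=F-F^{(i)},\qquad J(F)=\frac12\sum_i(\Delta_iF)^2 .$$

Note that $\sqrt J$ satisfies the triangle inequality. We call the sequence $F$ *infinitesimal* if $\max_iP(|\Delta_iF|>\eta)\to0$ for every $\eta>0$.

**Lemma 2.1.** — *Let $F$ have order $m$.*

*a) $F-\operatorname{med}F$ is tight if and only if $J(F)$ is tight. It tends to zero in probability if and only if $J(F)$ does.*

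*b) $\|J(F)\|_p\le C_p\|F\|_{2p}^2$ for $p\ge1$.*

*c) If $F\Rightarrow\zeta$ and $P(J(F)>t)\to0$ for some $t$, then $\zeta$ has moments of all orders.*

*d) If the sample is i.i.d. and $F$ is symmetric and tight, then $F$ is infinitesimal.*

*Proof.* — Take independent uniform signs $\varepsilon_i$. Let $R(\varepsilon)$ be the value of $F$ when $X_i$ and $X_i'$ are exchanged for all $i$ with $\varepsilon_i=-1$. Let $j(\varepsilon)$ be the corresponding value of $J(F)$. These variables have the laws of $F$ and $J(F)$, and $R(\varepsilon)-R(-\varepsilon)$ has the law of $F(X)-F(X')$.

Given $(X,X')$, the function $R=\sum\hat R(A)\prod_{i\in A}\varepsilon_i$ is a polynomial of degree at most $m$. With $V=\operatorname{Var}_\varepsilon R$,

$$2V\le E_\varepsilon j=2\sum_A|A|\hat R(A)^2\le2mV,\qquad E_\varepsilon\big(R(\varepsilon)-R(-\varepsilon)\big)^2\le4V. \tag{2.1}$$

Bonami's inequality says that $\|U\|_p\le(p-1)^{m/2}\|U\|_2$, $p\ge2$, for a Hilbert-valued polynomial $U$ of degree $m$ in the signs. With the Paley–Zygmund inequality it gives $P_\varepsilon(|U|^2\ge\frac12E_\varepsilon|U|^2)\ge 9^{-m}/4$. Hence, for any constant $c$,

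$$P(V>t)\le C\,P(J(F)>t),\qquad P(V>2t)\le C\,P\big((F-c)^2>t\big). \tag{2.2}$$

By (2.1), (2.2) and the weak symmetrization inequality, each property in a) is equivalent to the same property of $V$.

For b), use $E_\varepsilon j^p\le C_pV^p\le C_pE_\varepsilon|R|^{2p}$.

In c) we have $P(V>t)\to0$, and $(R(\varepsilon)-R(-\varepsilon))1_{\{V\le t\}}$ is bounded in every $L^p$. So the symmetrization of $\zeta$ has all moments, and therefore so does $\zeta$.

For d), exchangeability gives $P(|\Delta_iF|>\eta)\le P(J(F)>t)+2t/(N\eta^2)$. ∎

A square integrable statistic has an orthogonal Hoeffding decomposition $F=\sum_AF_A$, where $F_A$ depends on $(X_i)_{i\in A}$ and is centred in each of these variables. We write

$$u_i=\sum_{A\ni i}F_A,\qquad \ell(F)=\sum_iEu_i^4 .$$

We shall use Bourgain's theorem ([4], see also [15]): for $1<p<\infty$, the projection $F\mapsto\sum_{|A|\le m}F_A$ is bounded on $L^p$ by a constant depending only on $m$ and $p$.

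For each $i$, let $(\xi_{i,k})_k$ be finitely many bounded, centred, orthonormal functions of $X_i$. A *multilinear form* is a statistic

$$F=B_0+\sum_{d=1}^m\langle B_d,\xi^{\otimes d}\rangle,$$

where the tensor $B_d$ is symmetric and vanishes whenever two of its indices have the same $i$.

**Lemma 2.2.** — *Let $F$ have order $m$, and suppose that $F\Rightarrow\zeta$ where $\zeta$ has all moments. There are multilinear forms $\bar F$ of order $m$ such that $F-\bar F\to0$ in probability and $\|\bar F\|_p\to\|\zeta\|_p$ for every $p$. If $F$ is infinitesimal, then $\max_iE(\Delta_i\bar F)^2\to0$.*

*Proof.* — Let $G$ be $F$ clipped to $[-M_N,M_N]$. By a diagonal argument we may let $M_N\to\infty$ so slowly that $G$ is bounded in every $L^p$. The statistic $G$ need not have order $m$, but we show that it nearly does.

Partition the indices into classes $I_0,\dots,I_m$. For $L\subset\{0,\dots,m\}$, let $X^L$ be the sample with $X_i$ replaced by $X_i'$ on $\bigcup_{l\in L}I_l$. Put

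$$DG=\sum_L(-1)^{|L|}G(X^L).$$

Each term $h_A$ misses some class, so $DF=0$. Thus $DG$ vanishes outside an event of probability at most $2^{m+1}P(|F|>M_N)$. Since $\|DG\|_4\le2^{m+1}\|G\|_4$, we get $\|DG\|_2\to0$, uniformly over partitions.

Now $E(DG\mid X)$ is the sum of the $G_A$ over the sets $A$ that meet every class. Assign the indices to classes independently and uniformly. A set with more than $m$ elements then meets every class with probability at least $(m+1)^{-m-1}$. Consequently

$$\sum_{|A|>m}EG_A^2\to0 .$$

Replace $G$ by its conditional expectation on a product of finite $\sigma$-fields, chosen so that the change is at most $1/N$ in $L^2$. Then $\bar F=\sum_{|A|\le m}G_A$ is a multilinear form, and $F-\bar F\to0$ in probability. By Bourgain's theorem $\bar F$ is bounded in every $L^p$. The remaining assertions follow by uniform integrability. ∎

For a set $I$ of indices, put $\Pi_IF=\sum_{|A\cap I|=1}F_A$. It is essential below that the next constant does not depend on $p$.

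**Lemma 2.3.** — *For a multilinear form of order $m$ and every $p\ge1$, $\ \|\Pi_IF\|_p\le C\|F\|_p$.*

*Proof.* — For $0\le\rho\le1$, the sum $\sum_A\rho^{|A\cap I|}F_A$ is an average of conditional expectations of $F$: integrate out each $X_i$, $i\in I$, with probability $1-\rho$. It is a polynomial of degree at most $m$ in $\rho$, with linear coefficient $\Pi_IF$. Apply Lagrange interpolation. ∎

For a partition $\chi=(I_1,\dots,I_d)$, put $F^\chi=\Pi_{I_1}\cdots\Pi_{I_d}F$. Given the other classes, $F^\chi$ is a sum of independent centred terms indexed by any one class. If $E_d$ denotes the average over uniformly random assignments to $d$ classes, then

$$F=EF+\sum_{d=1}^m\frac{d^d}{d!}\,E_dF^\chi . \tag{2.3}$$

The *associated gaussian polynomial* $Z$ is obtained from a multilinear form $F$ by replacing the $\xi_{i,k}$ with independent standard gaussian variables. Let $\lambda(F)$ be the largest operator norm of the matrices obtained from $B_2,\dots,B_m$ by dividing the indices of the tensor into two non-empty groups ($\lambda=0$ if $m=1$). For $m=2$ it corresponds to the largest eigenvalue in Lemma 2.2 of [17].

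Latała's moment estimates ([16], and [1], Theorem 1.3, for general polynomials) contain the lower bound

$$p\,\lambda(F)\le C\|Z\|_p,\qquad p\ge2. \tag{2.4}$$

The next theorem combines an invariance principle of Rotar's type [23] with the fourth moment theorem.

**Theorem 2.4.** — *Let $F$ be multilinear forms of order $m$, bounded in $L^2$, with $\ell(F)\to0$.*

*a) $Ee^{itF}-Ee^{itZ}\to0$ for every $t$.*

*b) If also $\lambda(F)\to0$, $EF\to c$ and $\operatorname{Var}F\to\sigma^2$, then $F\Rightarrow N(c,\sigma^2)$.*

*Proof.* — For independent centred variables $\eta_s$ in a Hilbert space, expanding the fourth power gives

$$\sum_sE\|\eta_s\|^4\le E\Big\|\sum_s\eta_s\Big\|^4\le\sum_sE\|\eta_s\|^4+3\Big(\sum_sE\|\eta_s\|^2\Big)^2. \tag{2.5}$$

So, in a real sum, replacing some terms by gaussian ones of equal variance multiplies the fourth moment by at most $4$. Apply this to one class of $\chi$ at a time, and then use (2.3) and Lemma 2.3. It follows that making any set of observations gaussian multiplies the $L^4$ norm of a multilinear form by at most $C$. This applies in particular to each $u_i$, whose $L^2$ norm is unchanged.

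Now replace the observations one by one. At each step the first two conditional moments agree. By Taylor's formula the total error in a) is at most

$$C|t|^3\sum_i\|u_i\|_2\|u_i\|_4^2\le C|t|^3(m\operatorname{Var}F)^{1/2}\,\ell(F)^{1/2}\to0 .$$

Each non-trivial contraction of $B_d$ with itself has the form $MM^{*}$, with $M$ one of the matrices defining $\lambda$. Its Hilbert–Schmidt norm is at most $\lambda(F)\|B_d\|$, which tends to zero in b). By the theorems of Nualart–Peccati [20] and Peccati–Tudor [21], vanishing contractions imply that the homogeneous parts of $Z$ are asymptotically gaussian and independent. ∎

## 3. MAIN THEOREM

The principal step is to deduce the Lyapunov condition from the tails of the limit.

**Lemma 3.1.** — *Let $F$ be multilinear forms of order $m$ with $\max_iEu_i^2\to0$. Suppose that $M_p=\limsup_N\|F\|_p$ is finite for all $p$, and that $M_p=o(p/\log p)$. Then $\ell(F)\to0$.*

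*Proof.* — Fix $d\le m$ and an arbitrary sequence of partitions $\chi=(I_1,\dots,I_d)$. Let $v_i$ be the sum of the terms of $F^\chi$ that contain $i$. We show that $\sum_iEv_i^4\to0$. The convergence is then uniform in $\chi$, and (2.3), applied to $u_i$, finishes the proof.

We reveal the classes one at a time. Let $\mathcal G_j$ be generated by the observations in $I_1\cup\dots\cup I_j$. We prove by induction on $j$ that

$$\sum_iE\Big[E(v_i^2\mid\mathcal G_j)^2\Big]\to0 . \tag{3.1}$$

For $j=0$ the sum is at most $m\operatorname{Var}F\cdot\max_iEu_i^2$. For $j=d$ it is $\sum_iEv_i^4$. Assume (3.1) for $j-1$, and put

$$w_i=E(v_i^2\mid\mathcal G_{j-1}),\qquad w_i'=E(v_i^2\mid\mathcal G_j).$$

*Indices in the class being revealed.* Let $s$ run over $I_j$, and let $\varepsilon_s$ be independent signs. Symmetrization and Lemma 2.3 give, for $p\ge2$,

$$\Big\|\Big(\sum_sv_s^2\Big)^{1/2}\Big\|_p\le\Big\|\sum_s\varepsilon_sv_s\Big\|_p\le C\|F\|_p . \tag{3.2}$$

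Put $y_s=E(|v_s|\mid\mathcal G_j)$. The sums $\sum\varepsilon_s|v_s|$ and $\sum\varepsilon_sv_s$ have the same law, so Jensen's inequality yields

$$\Big\|\sum_s\varepsilon_sy_s\Big\|_p\le C\|F\|_p . \tag{3.3}$$

Given $\mathcal G_{j-1}$, the $y_s$ are independent, because $v_s$ involves no observation of $I_j$ other than $X_s$.

We claim that $\max_sy_s\to0$ in probability. If not, then $P(\max_sy_s>\eta)\ge2\eta$ along a subsequence, for some $\eta\in(0,1)$. Let $\pi_s=P(y_s>\eta\mid\mathcal G_{j-1})$. Then $\sum\pi_s\ge\eta$ with probability at least $\eta$. Also $\pi_s\le w_s/\eta^2$, so $\max_s\pi_s\to0$ in probability by the induction hypothesis.

Fix $k$. For large $N$, with probability at least $\eta/2$, we have both $\sum\pi_s\ge\eta$ and $\max\pi_s\le\eta/(2k)$. On this event there are $k$ disjoint groups of indices, each of $\pi$-mass at least $\eta/(2k)$. Independently, each group contains an $s$ with $y_s>\eta$ with probability at least $\eta/(4k)$. Given $k$ such indices, their signs are all positive and the rest of the sum is non-negative with probability at least $2^{-k-1}$. Therefore

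$$P\Big(\sum_s\varepsilon_sy_s\ge k\eta\Big)\ge\frac\eta4\Big(\frac{\eta}{8k}\Big)^k .$$

Take $p=k\log k$. The $p$-th root of the right side tends to $1/e$ as $k\to\infty$. So (3.3) gives $CM_p\ge k\eta/3$ for large $k$. This contradicts $M_p=o(p/\log p)=o(k)$ and proves the claim.

By Hölder's inequality, $w_s'\le y_s^{2/3}E(v_s^4\mid\mathcal G_j)^{1/3}$. By (3.2), $\sum_sEv_s^4$ is bounded. Hence $\max_sw_s'\to0$ in probability. Again by (3.2), $\sum_sw_s'$ is bounded in every $L^p$. It follows that

$$\sum_{s\in I_j}E(w_s')^2\to0 . \tag{3.4}$$

*The other indices.* Let $i\notin I_j$, and let $v_{is}$ be the sum of the terms of $F^\chi$ containing both $i$ and $s$. Regard it as a random element of the Hilbert space $\mathcal H$ of square integrable functions of the classes after $I_j$. Then $w_i'=\|\sum_sv_{is}\|_{\mathcal H}^2$. Given $\mathcal G_{j-1}$, these summands are independent and centred, so (2.5) gives

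$$E(w_i')^2\le3Ew_i^2+\sum_sE\|v_{is}\|_{\mathcal H}^4 .$$

For each $l\ne j$ we have $v_s=\sum_{i\in I_l}v_{is}$, and

$$\sum_{i\in I_l}E\|v_{is}\|_{\mathcal H}^4\le E\|v_s\|_{\mathcal H}^4=E(w_s')^2 .$$

For $l>j$ this holds because the $v_{is}$ are orthogonal in $\mathcal H$. For $l<j$ it is the left inequality in (2.5), applied conditionally on the other classes. Summing over $i$ and using (3.4), we obtain (3.1) for $j$. ∎

**THEOREM 3.2.** — *Let $F$ be an infinitesimal sequence of statistics of fixed order $m$ in independent variables, and suppose that $F\Rightarrow\zeta$. The following are equivalent.*

*(i) $\zeta$ is gaussian or constant.*

*(ii) $-\log P(|\zeta|>x)\,/\,(x\log x)\to\infty$ as $x\to\infty$.*

*(iii) There are constants $s_N$ such that $J(F)-s_N^2\to0$ in probability.*

*(iv) There are multilinear forms $\bar F$ of order $m$, bounded in $L^2$, with $F-\bar F\to0$ in probability, $\ell(\bar F)\to0$ and $\lambda(\bar F)\to0$.*

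*When these conditions hold, $\max_i|\Delta_iF|\to0$ in probability.*

*Proof.* — Clearly (i) implies (ii). By Theorem 2.4, applied along a subsequence, (iv) implies (i).

Whenever $\zeta$ has all moments, we let $\bar F$ be the forms of Lemma 2.2. By Lemma 2.1 a),

$$J(F-\bar F)\to0,\qquad\text{and so}\qquad J(F)-J(\bar F)\to0,\qquad\text{in probability}. \tag{3.5}$$

*(ii) implies (iv).* Fix $\eta>0$. For large $p$ and all $x\ge\eta p/\log p$, condition (ii) gives $P(|\zeta|>x)\le\exp(-x\log p/\eta)$. Integrating, $\|\zeta\|_p\le2\eta p/\log p$. Thus $\|\zeta\|_p=o(p/\log p)$, and Lemma 3.1 gives $\ell(\bar F)\to0$. Together with (3.5), this also proves the last assertion of the theorem.

By Theorem 2.4 a), the gaussian polynomials $Z$ associated with $\bar F$ converge in law to $\zeta$. They are bounded in $L^2$, hence in every $L^p$, so their moments converge. Now (2.4) gives $\limsup\lambda(\bar F)\le C\|\zeta\|_p/p$. Let $p\to\infty$.

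*(i) implies (iii).* We already know that $\ell(\bar F)\to0$. We first show that every limit in law of $J(\bar F)$ is bounded. For a set $I$ of indices put

$$\delta_i^I=\sum_{A\cap I=\{i\}}\Delta_i\bar F_A,\qquad Q_I=\sum_i(\delta_i^I)^2 ,$$

so that $\delta_i^I=0$ for $i\notin I$. Given the observations outside $I$, the $\delta_i^I$ are independent and symmetric. By Lemma 2.3 and Jensen's inequality, for $p\ge2$,

$$\|Q_I^{1/2}\|_p\le\Big\|\sum_i\delta_i^I\Big\|_p\le C\|\bar F\|_p,\qquad \sum_iE(\delta_i^I)^4\le16\,\ell(\bar F).$$

Expand the $2k$-th moment of the sum, $k\ge2$, and keep only the products of $k$ distinct squares. This gives

$$E\Big(\sum_i\delta_i^I\Big)^{2k}\ge k!\;E\Big[Q_I^k-k^2Q_I^{k-2}\sum_i(\delta_i^I)^4\Big].$$

By the Cauchy–Schwarz inequality, the subtracted term has expectation at most $4k^2\,\ell(\bar F)^{1/2}(EQ_I^{2k-2})^{1/2}$. This tends to zero uniformly in $I$. Since $\|\zeta\|_{2k}=O(\sqrt k)$, we conclude that

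$$\limsup_N\ \sup_I\|Q_I\|_k\le K, \tag{3.6}$$

with $K$ independent of $k$.

Put each index in $I$ independently with probability $1-\rho$. The average of $\delta_i^I/(1-\rho)$ is then $\sum_{A\ni i}\rho^{|A|-1}\Delta_i\bar F_A$. This is a polynomial in $\rho$ of degree less than $m$, whose value at $1$ is $\Delta_i\bar F$. Interpolation at $m$ points of $[0,\frac12]$ and Minkowski's inequality give

$$\|J(\bar F)\|_k\le C\sup_I\|Q_I\|_k .$$

By (3.6), every limit in law of $J(\bar F)$ is bounded by $CK$.

Now $J(\bar F)$ is itself a statistic of order $2m$ in the independent pairs $(X_i,X_i')$. It is infinitesimal, because resampling the $s$-th pair changes the vector $(\Delta_i\bar F)_i$ by at most $4m\sum_{A\ni s}E\bar F_A^2$ in mean square. We have already proved that (ii) implies (i) for every order. Hence the limits of $J(\bar F)$ are gaussian or constant. Being bounded, they are constant. By uniform integrability and (3.5), condition (iii) holds with

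$$s_N^2=EJ(\bar F)=\sum_A|A|\,E\bar F_A^2 . \tag{3.7}$$

*(iii) implies (ii).* Since $J(F)$ is tight, $P(J(F)>t)\to0$ for some $t$. By Lemma 2.1 c), $\zeta$ has all moments. By (3.5) and Lemma 2.1 b), $\limsup\|J(\bar F)\|_p\le t$ for every $p$. The moment form of the Efron–Stein inequality ([3], Theorem 2) gives

$$\|\bar F-E\bar F\|_p\le C\big(p\,\|J(\bar F)\|_{p/2}\big)^{1/2},\qquad p\ge2 .$$

Thus $\|\zeta\|_p=O(\sqrt p)$, so $\zeta$ has subgaussian tails. ∎

*Remark.* — The Poisson law shows that the threshold $x\log x$ in (ii) is sharp. The statistic $F=X_1$ shows that infinitesimality is needed. A bounded function of a normalized sum shows that the order cannot be left unrestricted.

**Corollary 3.3.** — *Suppose that each of finitely many infinitesimal statistics of fixed order in the same independent variables has a gaussian limit. Then every subsequential limit of their joint law is gaussian.*

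*Proof.* — Every linear combination is infinitesimal and has fixed order. Its limits have subgaussian tails. Apply Theorem 3.2. ∎

For a statistic of order two, put $J_2(F)=\frac14\sum_{i<j}(\Delta_i\Delta_jF)^2$. In particular

$$J_2(T_N)=\frac1{N^2}\sum_{i<j}\langle Y_i-Y_i',\,Y_j-Y_j'\rangle^2 .$$

**THEOREM 3.4.** — *Let $F$ be a symmetric statistic of fixed order $m$ of an i.i.d. sample, for example $F=T_N$ with $m=2$. There are constants $c_N$ and $b_N>0$ such that*

$$(F-c_N)/b_N\Rightarrow N(0,1)$$

*if and only if there are constants $s_N>0$ such that $J(F)/s_N^2\to1$ in probability.*

*In that case $1-o(1)\le s_N^2/b_N^2\le m+o(1)$, and $\max_i|\Delta_iF|/b_N\to0$ in probability. If $m=2$, then also*

$$\big(J(F)-J_2(F)\big)/b_N^2\to1\quad\text{in probability}.$$

*Proof.* — Suppose that $J(F)/s_N^2\to1$. By Lemma 2.1, $F^*=(F-\operatorname{med}F)/s_N$ is tight and infinitesimal, and none of its limits is constant. By Theorem 3.2 all its limits are centred gaussian laws. Dividing $F^*$ by the ratio of its upper quartile to that of $N(0,1)$ gives convergence of the whole sequence.

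Conversely, we may assume that $F\Rightarrow N(0,1)$. Lemma 2.1 d) allows us to apply Theorem 3.2. The bounds on $s_N$ follow from (3.7) and $\operatorname{Var}\bar F\to1$.

Let $m=2$. In the notation of Lemma 2.1, $\Delta_i\Delta_jF=4\hat R(\{i,j\})$, so $J_2\le4V$. By (2.2), every limit of $J_2(F)$ is bounded. Since $J_2(F)$ is a symmetric statistic of order two in the pairs $(X_i,X_i')$, Theorem 3.2 shows that these limits are constant.

The inequality $J_2\le4V$ also shows that $J_2(F-\bar F)\to0$ in probability and that $J_2(\bar F)$ is uniformly integrable. Hence, in probability,

$$J_2(F)-EJ_2(\bar F)\to0,\qquad\text{where}\quad EJ_2(\bar F)=\sum_{|A|=2}E\bar F_A^2 .$$

Subtracting this quantity from (3.7) leaves $\operatorname{Var}\bar F$. ∎

## 4. EXAMPLES AND APPLICATIONS

In this section the volume is normalized and $f=g=r=1$. "Asymptotically gaussian" means under some centring and norming. In a), b) and c) at least one non-constant function is used. If $n$ is bounded along a subsequence, there is a chi-square limit, so we assume $n\to\infty$.

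**a) The torus and b) the sphere.** On the two-dimensional torus take the frequencies $|k|,|l|\le q$, so that $n=(2q+1)^2$. On $S^2$ take the harmonics of degree at most $q$, so that $n=(q+1)^2$. León's conditions allow $n$ up to about $N^{1/3}$ and $N^{2/7}$ respectively.

**Theorem 4.1.** — *In both cases, $T_N$ is asymptotically gaussian if and only if $n=o(N^2)$.*

Sufficiency can also be obtained from [6]. The new point is that no other norming extends the range.

*Proof.* — Let $K$ be the projection kernel. Up to an affine change, $T_N$ equals $F=\sum_{i<j}(K(X_i,X_j)-1)$. We have $|K|\le n$ and $\int K(x,y)^2dy=n$. Therefore

$$\ell\big(F/(N\sqrt n)\big)\le C(N^{-1}+nN^{-2}),\qquad\lambda\big(F/(N\sqrt n)\big)\le n^{-1/2},$$

and Theorem 2.4 gives sufficiency.

Suppose that $n\ge cN^2$ along a subsequence, and let constants depend on $c$. On the torus, $K$ is a product of two Dirichlet kernels. Each exceeds $s$ in modulus on a set of measure $\asymp1/s$, for $1\le s\le q$. On the sphere, $K=(q+1)P_q^{(1,0)}(\cos\theta)$. The classical asymptotics of Jacobi polynomials give it the amplitude $\asymp q^{1/2}\theta^{-3/2}(\pi-\theta)^{-1/2}$. Hence, for a small $c_0>0$ and $t\le c_0n$,

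$$P(|K|>t)\asymp\begin{cases}t^{-1}\log\min(t,n/t),& t\ge2\quad\text{(torus)},\\[2pt] (q^{1/2}/t)^{4/3},& t\ge q^{1/2}\quad\text{(sphere)}.\end{cases}$$

We can thus choose $t=t_N\le c_0n$ with $P(|K|>t)\asymp N^{-2}$. For all $s>0$,

$$P(|K|>s)\le CN^{-2}\max\{(t/s)^{3/2},(t/s)^{1/2}\}.$$

By homogeneity the variables $K(X_i,X_j)$ are pairwise independent. Truncation at a large multiple of $t$ and Chebyshev's inequality show that $(F-\operatorname{med}F)/t$ is tight. So any norming giving a gaussian limit has $b_N=O(t)$.

Let $E_{ij}$ be the event that $|K(X_i,X_j)|>t$ while the other three terms of $\Delta_i\Delta_jF$ have modulus at most $t/6$. By pairwise independence, the number of these events has mean bounded below and second moment bounded above. Thus $\max|\Delta_i\Delta_jF|\ge t/2$ with probability bounded away from zero.

Use the signs of Lemma 2.1, and fix $i,j$. For at least half of the sign patterns, flipping $\varepsilon_i$ changes $R$ by at least $\frac12|\Delta_i\Delta_jF|$. Hence $\max_i|\Delta_iF|\ge t/4$ with probability bounded away from zero. By Theorem 3.4 there is no gaussian limit. ∎

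**c) Legendre polynomials.** On $[-1,1]$, where [17] requires $n=N^\alpha$ with $\alpha<1/4$, there is no upper threshold.

**Theorem 4.2.** — *For the Legendre system, $T_N$ is asymptotically gaussian whenever $n\to\infty$.*

*Proof.* — Let $H$ be the kernel of the non-constant terms, and put $k(x)=H(x,x)$. Then

$$NT_N=\sum_ik(X_i)+2\sum_{i<j}H(X_i,X_j).$$

The classical estimate for the Christoffel function is $1+k(x)\asymp n\min\{n,(1-x^2)^{-1/2}\}$.

Put $L=\log\min(n,N)$ and truncate $k$ at $nN^{1/2}L^{1/4}$. This changes the first sum with probability tending to zero. The truncated sum has variance $\asymp n^2NL$, and its terms are uniformly small compared with its standard deviation. The second sum is orthogonal to it and has variance $\asymp N^2n$, which is negligible if $n/N$ is bounded away from zero.

Suppose instead that $n=o(N)$. We have $E(H^2\mid X_1)=k(X_1)$ and $H(x,y)^2\le k(x)k(y)$. Hence

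$$Ek^2\le Cn^2\log n,\qquad EH^4\le Ek^3\le Cn^4 .$$

The standardized second sum therefore has $\ell\le C(N^{-1}\log n+n^2N^{-2})$ and $\lambda\le Cn^{-1/2}$. Theorem 2.4 applies to the standardized total. Every subsequence has a further subsequence in one of these two cases. ∎

**d) General orthonormal systems.** The positivity of $T_N$ places no restriction on its limits. Thus the problem solved for $T_N$ is as general as the problem for U-statistics of order two.

**Theorem 4.3.** — *Every limit law of symmetric statistics of order two of i.i.d. samples is a limit law of $(T_N-c_N)/b_N$, $b_N>0$, for uniform samples on $[0,1]$ and suitable orthonormal systems depending on $N$.*

*Proof.* — Write the statistic as $F=\sum_{i<j}h(X_i,X_j)$. By approximation for each fixed $N$, we may suppose that the sample is uniform on $[0,1]$ and that $h$ takes a constant value $h_{ab}$ on each product of two of $M\ge N^3$ equal cells. With probability tending to one, the observations lie in distinct cells and avoid the last cell.

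Redefine all $h_{aa}$ to equal a constant $L$, so large that $h_{ab}=\langle y_a,y_b\rangle$ for some vectors $y_a\in\mathbb R^M$. Set $\phi=\eta y_a$ on the $a$-th cell for $a<M$. For small $\eta>0$, we can define $\phi$ on the last cell so that $\int\phi=0$ and $\int\phi\phi^{*}=I$. The coordinates of $\phi$ and the constant $1$ are then orthonormal. On the event above, $NT_N=\eta^2(NL+2F)$. ∎

In particular every infinitely divisible law occurs, including the negative of a chi-square. So does the square of a Poisson variable, which is not infinitely divisible.

## 5. BEHAVIOUR UNDER CONTIGUOUS ALTERNATIVES

Consider the hypothesis $H_0$ that the density is $f$, and alternatives $H_N$ with densities $f^N$ having the same null sets as $f$. Put

$$\Lambda_N=\sum_{k=1}^N\log\frac{f^N(X_k)}{f(X_k)} .$$

No new condition on the estimate is needed to pass from $H_0$ to $H_N$.

**Theorem 5.1.** — *Suppose that, under $H_0$,*

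$$(T_N-c_N)/b_N\Rightarrow N(0,1)\qquad\text{and}\qquad\Lambda_N\Rightarrow N(-\tau^2/2,\tau^2).$$

*Then there are constants $\theta_N$ with $\limsup|\theta_N|\le\tau$ such that, under $H_N$,*

$$(T_N-c_N)/b_N-\theta_N\Rightarrow N(0,1).$$

*Proof.* — Both statistics are symmetric and have order at most two. By Lemma 2.1 d) and Corollary 3.3, every subsequence has a further subsequence along which they converge jointly to a gaussian pair. The covariance $\theta$ of this pair lies in $[-\tau,\tau]$. Le Cam's third lemma then gives the limit $N(\theta,1)$ under $H_N$. Take for $\theta_N$ a median of $(T_N-c_N)/b_N$ under $H_N$. ∎

More distant alternatives, such as those of [17], are covered directly by Theorem 3.4, since the sampling density and $g$ need not be related.
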